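\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\AF}{\A^{\F}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\ES}{\mathit{ES}}
\newcommand{\dn}{\mathit{not}\ }
\newcommand{\In}{\mathit{In}}
\newcommand{\Rows}{\mathit{Rows}}
\newcommand{\Cols}{\mathit{Cols}}
\newcommand{\reached}{\mathit{reached}}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\start}{\mathit{start}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\pass}{\mathit{pass}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\src}{\mathit{src}}
\newcommand{\dst}{\mathit{dst}}

\begin{document}

\title{Nearly Quadratic Gaps in Encoding Size between Well-Founded Negation, Dominators,\\ and Well-Founded Justification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
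Drescher and Walsh approximate well-founded justification (WFJ) and well-founded domination (WFD) by dominators in a flowgraph. We ask how far this approximation can be improved by re-encoding the program, with arbitrary auxiliary atoms, rules and nogoods, and with any flowgraph whose nodes are labelled by literals.
For some tight programs of size~$N$, making it exact takes size $\Omega(N^2/\log^5 N)$. Size $O(N^2)$ always suffices, even without dominators.
Yet dominators cannot be compiled away cheaply: for some tight unary programs, simulating them by unit propagation and well-founded negation takes size~$N^{2-o(1)}$.
For reachability in acyclic graphs with $n$~nodes and $m \geq n\log n$ edges, domain consistency takes linear size with exact WFD, but size~$nm$ with dominators, in the worst case and up to logarithmic factors.
All bounds are unconditional. They concern the size of encodings, not the running time of general algorithms.
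\end{abstract}

\section{Introduction}

Propagation in native ASP solvers rests on two operations: unit propagation (UP) on the completion of a program, and well-founded negation (WFN), which falsifies unfounded sets~\cite{gekanesc07}. Unfounded sets can also be used backwards. If a set contains a true atom, then its last external support must be true (WFJ;~\cite{gebsch06}), and so must an atom that all its remaining external supports contain positively (WFD;~\cite{drwa13}).
Drescher and Walsh~\cite{drwa13} obtain some of these consequences in linear time from the dominators of a support flowgraph. Their main application is reachability, and they leave efficient exact propagation open.

Their method invites two improvements. One can choose a better flowgraph, and one can rewrite the program so that more consequences show up as dominators. An example on which the support flowgraph misses a consequence says nothing about either. One may also wonder whether a modest rewriting would let an ordinary solver draw the same consequences, with no dominators at all.

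In this paper, we settle the worst-case cost of these options up to factors of~$N^{o(1)}$, where $N$ is the size of the program. An encoding may use auxiliary atoms, rules and nogoods, and any fixed flowgraph labelled by literals. Propagation runs to a fixpoint. It is easy to simulate WFJ and WFD in size~$O(N^2)$ by UP and WFN alone (Theorem~\ref{thm:upper}). We prove the following.
\begin{enumerate}
\item Dominators save at most logarithmic factors over this construction in the worst case. There are tight programs with at most two literals per body for which simulating WFJ, or WFD, by UP, WFN and dominators takes size $\Omega(N^2/\log^5 N)$ (Theorem~\ref{thm:exact}).
\item Dominators are themselves almost as costly to simulate as exact inference. There are tight unary programs for which UP and WFN need size $N^{2-o(1)}$ to simulate dominators in the support flowgraph (Theorem~\ref{thm:dom}).
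\item A gap of the first kind occurs for reachability. On acyclic graphs with $n$~nodes and $m\geq n\log n$ edges, domain consistency with dominators can take size $\Omega(nm/\log^4 n)$, and $O(nm)$ suffices. With exact WFD, size~$O(m)$ suffices (Theorems~\ref{thm:reachlow} and~\ref{thm:reachup}).
\end{enumerate}
The linear-size encoding in the last item differs from the standard one. Contrary to Theorem~9 of~\cite{drwa13}, the standard encoding is not domain consistent even with exact inference (Example~\ref{ex:counter}).

The main difficulty is that a flowgraph of size~$s$ has up to $s^2$ domination relationships, which change during propagation. We show that, below any fixed conflict-free fixpoint, those that can fire are certified by $O(s\log s)$ chains of conditions, each ordered by implication. In a counting argument, a whole chain then costs no more than one literal.

\section{Preliminaries}

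A \emph{program}~$\Pi$ is a finite set of atoms with a finite set of rules $p \leftarrow \beta$. The \emph{body}~$\beta$ is a set of atoms and default negated atoms, and $\beta^+$ is the set of its unnegated atoms. The \emph{size}~$|\Pi|$ is the number of atoms plus the total length of the rules. Answer sets are defined as usual. The \emph{dependency graph} has an edge from $q$ to~$p$ if $q\in\beta^+$ for a rule $p\leftarrow\beta$. A program is \emph{tight} if this graph is acyclic, and \emph{unary} if $|\beta^+|\leq 1$ for all bodies. A \emph{loop} is a non-empty set of atoms that induces a strongly connected subgraph. A \emph{choice} for~$p$ consists of the rules $p \leftarrow \dn \hat p$ and $\hat p \leftarrow \dn p$, with $\hat p$ new. We write $[n]=\{1,\dots,n\}$, and logarithms are binary.

A \emph{literal} is $\T x$ or $\F x$ for an atom or body~$x$, and $\overline\sigma$ is the complement of~$\sigma$. An \emph{assignment}~$\A$ is a set of literals. It is \emph{conflict-free} if it contains no complementary pair. Let $\AF=\{x \mid \F x\in\A\}$. A \emph{nogood} is a non-empty set of literals that must not hold together. The \emph{completion}~$\Delta_\Pi$ is the usual set of nogoods, of total length $O(|\Pi|)$, which makes each body equivalent to the conjunction of its members and each atom to the disjunction of its bodies~\cite{gekanesc07}.
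The \emph{external supports} of a set~$U$ of atoms are
\[
\ES(U)=\{\beta \mid (p\leftarrow\beta)\in\Pi,\ p\in U,\ \beta^+\cap U=\emptyset\},
\]
and $U$ is \emph{unfounded} w.r.t.~$\A$ if $\ES(U)\subseteq\AF$. Let $B_x=\{x\}$ for a body~$x$, and $B_x=\{\beta\mid x\in\beta^+\}$ for an atom~$x$.

\begin{definition}
An \emph{encoding} $\Enc=(\Pi,\Delta,H)$ consists of a program~$\Pi$, a set~$\Delta$ of nogoods, and a \emph{flowgraph}~$H$. This is a directed graph with a source~$\top$ of in-degree zero, in which every other node~$x$ has a literal~$\lambda(x)$ as its label. The \emph{size} of~$\Enc$ is $|\Pi|$, plus the total length of~$\Delta$, plus the number of nodes and edges of~$H$. The encoding is \emph{plain} if $\top$ is the only node of~$H$.
\end{definition}
Labels may repeat, and $H$ need not resemble~$\Pi$. Several flowgraphs can be merged at their sources. We obtain $H(\A)$ from~$H$ by deleting every node~$x$ with $\overline{\lambda(x)}\in\A$. A node~$x$ \emph{dominates}~$t$ in~$H(\A)$ if it lies on every path from $\top$ to~$t$ in~$H(\A)$. We consider four ways to extend an assignment~$\A$.
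\begin{description}
\item[UP.] If $\sigma\in\delta\in\Delta_\Pi\cup\Delta$ and $\delta\setminus\{\sigma\}\subseteq\A$, add~$\overline\sigma$.
\item[WFN.] If $p\in U$ and $\ES(U)\subseteq\AF$, add~$\F p$.
\item[DOM.] If $\lambda(t)\in\A$ and $x\neq\top$ dominates~$t$ in~$H(\A)$, add~$\lambda(x)$. If $\lambda(t)\in\A$ and $H(\A)$ has no path from $\top$ to~$t$, add the conflicting literal~$\overline{\lambda(t)}$.
\item[EX.] If $U$ contains a true atom and $\ES(U)\subseteq\AF\cup B_x$, add~$\T x$.
\end{description}
The exact rule EX is WFJ if $x$ is a body, and WFD if $x$ is an atom. (The usual form of WFJ omits the case $\ES(U)\subseteq\AF$, where WFN yields a conflict anyway.) Backward loop inference (BL) is WFJ restricted to loops~$U$.

All four rules are monotone in~$\A$. Let $K_\Enc(\A)$, or just $K(\A)$, be the closure of~$\A$ under UP, WFN and DOM. \emph{Exact inference} is the closure under UP, WFN and EX.

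The \emph{support flowgraph} of~\cite{drwa13} has a node~$x$ with label~$\T x$ for every atom and body. There is an edge from $\beta$ to~$p$ for every rule $p\leftarrow\beta$. The only predecessor of~$\beta$ is~$\top$ if $\beta^+=\emptyset$. Otherwise, its predecessors form a fixed non-empty subset of~$\beta^+$, whose definition we do not need. \emph{Dominator inference} on a program is the closure under UP, WFN and DOM for this flowgraph. It is subsumed by exact inference~\cite{drwa13}. We include the argument in the form we use.

\begin{lemma}\label{lem:sub}
A conflict-free assignment~$\A$ that is closed under UP, WFN and EX is closed under DOM for the support flowgraph.
\end{lemma}
\begin{proof}
Let $x\notin\{\top,t\}$ dominate the true node~$t$. Let $U$ contain the atoms other than~$x$ that are unreachable from~$\top$ in $H(\A)-x$. Consider a rule $p\leftarrow\beta$ with $p\in U$ and $\beta\notin\AF\cup B_x$. By UP, neither $p$ nor any atom in~$\beta^+$ is false. Hence $\beta$ is unreachable too, and its predecessors are atoms in~$U$. So $\ES(U)\subseteq\AF\cup B_x$. If $t$ is an atom, then $t\in U$. If $t$ is a body, then its predecessors are true atoms in $U\cup\{x\}$. Either way, $\T x\in\A$. The same argument with no node removed shows that an unreachable true node would give an unfounded set with a true atom. \qed
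\end{proof}

\begin{definition}
Given a program~$P$ and an encoding~$\Enc$ whose atoms include those of~$P$. We view an answer set of~$P$ as a total assignment~$\mathbf X$ to the atoms of~$P$. Then $\Enc$ is \emph{sound} for~$P$ if $K_\Enc(\mathbf X)$ is conflict-free for every answer set~$\mathbf X$. It \emph{simulates} a form of inference on~$P$ if it is sound and, for every assignment~$\A$ to the atoms of~$P$, the closure $K_\Enc(\A)$ has a conflict or contains all literals over atoms that this inference derives from~$\A$.
\end{definition}
We use soundness only as follows. If $\A\subseteq\mathbf X$, then $K_\Enc(\A)$ is conflict-free and contains no complement of a literal in~$\mathbf X$.

One copy of the program per candidate consequence is enough to simulate EX. This is the standard way to turn a consistency checker into a propagator~\cite{bailleux12,bekanawa09}.

\begin{theorem}\label{thm:upper}
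Given a program~$P$ of size~$N$ and a non-empty set~$Y$ of its atoms and bodies. One can add rules for new atoms, and nogoods, of total size $O(|Y|N)$ such that
\begin{enumerate}
\item every answer set of~$P$ extends to an answer set that violates no new nogood, and
\item every assignment closed under UP and WFN is closed under EX on~$P$ for all $x\in Y$.
\end{enumerate}
In particular, a plain encoding of size $O(N^2)$ simulates exact inference and dominator inference on~$P$.
\end{theorem}
\begin{proof}
Add $b_\beta\leftarrow\beta$ for each body~$\beta$. For each $x\in Y$, add an atom~$p^x$ and the nogood $\{\T p,\F p^x,\F x\}$ for each atom~$p$ of~$P$. Also add $p^x\leftarrow\{b_\beta\}\cup\{q^x\mid q\in\beta^+\}$ for each rule $p\leftarrow\beta$ of~$P$ with $\beta\notin B_x$.

No new atom occurs negated, so each answer set extends uniquely. If $x$ is false in it, then so are all bodies in~$B_x$, and $p^x$ has the same value as~$p$. This proves the first claim. For the second, let $\ES(U)\subseteq\AF\cup B_x$ and let $p\in U$ be true. Then UP makes $\{q^x\mid q\in U\}$ unfounded, WFN gives~$\F p^x$, and UP gives~$\T x$.

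For the last claim, let $Y$ contain all atoms and bodies and apply Lemma~\ref{lem:sub}. The encoding is sound because the total assignment given by an extended answer set is closed under UP and WFN. \qed
\end{proof}

In our lower bounds, all assignments lie within one conflict-free closure~$K_*$. We call a nogood~$\delta$ a \emph{reason} for the literal~$\ell$ if $\delta\setminus K_*=\{\overline\ell\}$. Whenever UP derives~$\ell$ from a subset of~$K_*$, it uses a reason for~$\ell$. Every nogood is a reason for at most one literal.

\section{Dominators in Arbitrary Flowgraphs}

We first describe domination by conditions that propagate along single edges.

\begin{definition}
A \emph{threshold network} is a directed graph in which some nodes are \emph{inputs} with integer weights, and some edges have a literal as their \emph{guard}. An assignment \emph{blocks} the edges whose guards it contains. For a node~$z$ and an integer~$\theta$, the \emph{threshold condition} $[z\geq\theta]$ holds under~$\A$ if every input that has an unblocked path to~$z$, possibly empty, has weight at least~$\theta$.
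\end{definition}
Threshold conditions are preserved when $\A$ grows. Those at one node are linearly ordered by implication.

\begin{lemma}\label{lem:network}
Given an encoding of size~$s$ and a conflict-free closure~$K_*$. There is a threshold network with $O(s\log s)$ nodes and edges that has the following property. Let $\A\subseteq K_*$ and $\lambda(t)\in\A$, and let $x\notin\{\top,t\}$ dominate~$t$ in~$H(\A)$. Then there are $O(\log s)$ threshold conditions that hold under~$\A$, such that $x$ dominates~$t$ in~$H(\A')$ for every $\A'\subseteq K_*$ under which they all hold.
\end{lemma}
\begin{proof}
Fix an out-tree~$\mathcal T$ of~$H(K_*)$ that is rooted at~$\top$ and spans the nodes reachable from~$\top$. It is a subgraph of~$H(\A)$ for every $\A\subseteq K_*$. As $K_*$ is conflict-free and closed under DOM, $\mathcal T$ contains every node whose label is in~$K_*$.

Partition the forest $\mathcal T-\top$ into \emph{heavy paths}~\cite{sltar83} by joining each inner node to one child with a largest subtree. The \emph{level} of a node is the number of edges between it and its root that belong to no heavy path. The size of the subtree at least halves along such an edge, so there are $O(\log s)$ levels. A descendant of~$x$ with the same level as~$x$ lies on the heavy path of~$x$.

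For each level we build a separate part of the network. Call $\top$ and the nodes of this level \emph{marked}. Number the marked nodes so that each heavy path is numbered consecutively, from top to bottom. For a node~$w$ of~$H$, let $\In_\A(w)$ be the set of marked nodes that have a non-empty path to~$w$ in~$H(\A)$ without marked interior nodes.

Create a node~$w^\circ$ for every node~$w$ of~$H$, and an input~$a^\bullet$ for every marked node~$a$. For every edge $(u,w)$ of~$H$, add an edge into~$w^\circ$ with guard~$\overline{\lambda(w)}$. It starts at~$u^\bullet$ if $u$ is marked, and at~$u^\circ$ otherwise. For $\A\subseteq K_*$, the input~$a^\bullet$ has an unblocked path to~$w^\circ$ if and only if $a\in\In_\A(w)$. Next, add a balanced binary tree whose leaves are the nodes~$a^\circ$ for marked~$a$, in order, with unguarded edges directed to the root. Finally, take two copies of this graph. The weight of~$a^\bullet$ is the number of~$a$ in one copy, and its negative in the other.

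This part has size~$O(s)$. For an interval~$I$ of marked nodes, $\In_\A(w)\subseteq I$ is a conjunction of two threshold conditions. By means of the binary tree, the same statement for all~$w$ in an interval of marked nodes is a conjunction of $O(\log s)$ threshold conditions.

Now let $\A$, $x$ and $t$ be as in the lemma. Then $x$ is an ancestor of~$t$ in~$\mathcal T$. We use the part for the level of~$x$. Let $y$ be the lowest node on the heavy path of~$x$ that $x$ dominates in~$H(\A)$, possibly $x$ itself. Let $I$ be the interval from $x$ to~$y$. We claim that
\begin{equation}\label{eq:cert}
\In_\A(w)\subseteq I \quad\text{for all } w\in (I\setminus\{x\})\cup\{t\}.
\end{equation}
First, $x$ dominates every node in~$I$, since a path to such a node that avoids~$x$ could be continued to~$y$. Conversely, a marked node dominated by~$x$ is a descendant of~$x$ in~$\mathcal T$, so it lies on the heavy path of~$x$, and hence in~$I$. Take $w$ as in~\eqref{eq:cert} and $a\in\In_\A(w)\setminus\{x\}$. Then $a$ reaches~$w$ without passing through~$x$. Since $x$ dominates~$w$, it also dominates~$a$. So $a\in I$, which proves~\eqref{eq:cert}.

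Statement~\eqref{eq:cert} is a conjunction of $O(\log s)$ threshold conditions. Suppose that they hold under~$\A'$, but some path from $\top$ to~$t$ in~$H(\A')$ avoids~$x$. Let $w$ be its first node in $(I\setminus\{x\})\cup\{t\}$, and let $a$ be the last marked node before~$w$. Then $a\in\In_{\A'}(w)\subseteq I$ and $a\neq x$, which contradicts the choice of~$w$. \qed
\end{proof}

Conjunctions with small common parts can share little work in a monotone circuit~\cite{mehlhorn79,nechiporuk69,pippenger80}. The lemma lets us prove the same for fixpoints of UP, WFN and DOM.

\begin{theorem}\label{thm:cover}
Given an encoding of size~$s$, an assignment~$\A_0$, and literals $\sigma_e$ for $e\in E$. Write $\A(X)=\A_0\cup\{\sigma_e\mid e\in X\}$, and assume that $K(\A(E))$ is conflict-free. Let $R_v\subseteq E$, for $v\in V$, be sets of size at least $\mu\geq2$, such that any $\mu$ elements of~$E$ lie together in~$R_v$ for at most $\kappa$ indices~$v$. Suppose that for each~$v$ there is a literal~$\omega_v$ with
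\[
\omega_v\in K(\A(R_v)) \quad\text{and}\quad \omega_v\notin K(\A(E\setminus\{e\})) \text{ for all } e\in R_v .
\]
Then $\sum_{v}|R_v|=O(\kappa\mu\, s\log s)$.
\end{theorem}
\begin{proof}
Let $K_*=K(\A(E))$, $K_v=K(\A(R_v))$ and $K_{-e}=K(\A(E\setminus\{e\}))$. Take the network from Lemma~\ref{lem:network}. A \emph{condition} is a threshold condition or a literal, where a literal holds under the assignments that contain it. For a condition~$\varphi$, define
\[
Q(\varphi)=\{e\in E\mid \varphi \text{ fails under } K_{-e}\}.
\]
If $\varphi$ holds under~$K_v$, then $Q(\varphi)\subseteq R_v$, because $K_v\subseteq K_{-e}$ for $e\notin R_v$. Call $\varphi$ \emph{narrow} if $|Q(\varphi)|<\mu$, and \emph{wide} otherwise.

A \emph{site} is a literal or a node of the network. The only condition at a literal is the literal itself. For a site~$z$, let $\Cols(z)$ be the union of $Q(\varphi)$ over the narrow conditions at~$z$. Let $\Rows(z)$ contain those~$v$ for which some wide condition at~$z$ holds under~$K_v$. The sets $Q(\varphi)$ at one site are nested. Hence $|\Cols(z)|<\mu$. Also $|\Rows(z)|\leq\kappa$, since each $R_v$ with $v\in\Rows(z)$ contains the smallest set~$Q(\varphi)$ of a wide condition at~$z$.

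The following $O(s\log s)$ pairs of sites are \emph{links}:
\begin{itemize}
\item $(\sigma,\ell)$, for each reason~$\delta$ for~$\ell$ and each $\sigma\in\delta\setminus\{\overline\ell\}$;
\item $(\F\beta,\F p)$ and $(\F q,\F p)$, for each rule $p\leftarrow\beta$ and each $q\in\beta^+$;
\item $(z',z)$ for each edge $(z',z)$ of the network, and $(\gamma,z)$ if it has the guard~$\gamma$.
\end{itemize}
A link $(z',z)$ \emph{covers} the at most $\kappa\mu$ pairs in $\Rows(z)\times\Cols(z')$.

For each~$v$, fix a derivation of~$K_v$ that starts with $\A(R_v)$ and adds one new literal at a time. Consider a step that adds a wide literal~$\lambda(x)$ by DOM, because $x$ dominates~$t$. Its \emph{certificate} consists of~$\lambda(t)$ and the conditions that Lemma~\ref{lem:network} provides for the assignment before this step. The certificate \emph{covers} $\{v\}\times Q(\varphi)$ for each of its narrow members~$\varphi$. A wide literal occurs in at most $\kappa$ derivations, so there are $O(\kappa s)$ certificates. Links and certificates thus cover $O(\kappa\mu s\log s)$ pairs in total.

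It remains to show that each pair $(v,e)$ with $e\in R_v$ is covered. Let $\ell$ be the first wide literal outside~$K_{-e}$ in the derivation of~$K_v$. It exists, since $\omega_v$ is wide and outside~$K_{-e}$. It is not in $\A(R_v)$, where all literals have $|Q|\leq1$. Let $\A$ be the assignment just before $\ell$ is added. By the choice of~$\ell$,
\begin{equation}\label{eq:narrow}
\text{every } \sigma\in\A\setminus K_{-e} \text{ is narrow, and hence has } e\in\Cols(\sigma).
\end{equation}

\emph{Case UP.} Let $\delta$ be the reason used. As $\ell\notin K_{-e}$, some $\sigma\in\delta\setminus\{\overline\ell\}$ is not in~$K_{-e}$. By~\eqref{eq:narrow}, the link $(\sigma,\ell)$ covers $(v,e)$.

\emph{Case WFN.} Let $U$ be the unfounded set used. All its atoms are false in~$K_v$. Let $U'$ contain those $p\in U$ for which $\F p$ is wide and not in~$K_{-e}$. This set contains the atom of~$\ell$, so it is not unfounded w.r.t.~$K_{-e}$. Hence there is a rule $p\leftarrow\beta$ with $p\in U'$, $\beta^+\cap U'=\emptyset$ and $\F\beta\notin K_{-e}$. Note that $v\in\Rows(\F p)$.
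If $\beta^+\cap U=\emptyset$, then $\F\beta\in\A$, and $(\F\beta,\F p)$ covers $(v,e)$ by~\eqref{eq:narrow}. Otherwise, take $q\in\beta^+\cap U$. We have $\F q\notin K_{-e}$ by UP. As $q\notin U'$, the literal~$\F q$ is narrow, and $(\F q,\F p)$ covers $(v,e)$.

\emph{Case DOM.} As $\ell\notin K_{-e}$, some member of the certificate fails under~$K_{-e}$. If it is narrow, the certificate covers $(v,e)$. Otherwise, by~\eqref{eq:narrow}, it is a wide threshold condition $[z\geq\theta]$. There is a path $z_0,\dots,z_r=z$ from an input of weight less than~$\theta$ that $K_{-e}$ does not block. All conditions $\varphi_i=[z_i\geq\theta]$ fail under~$K_{-e}$. Take the least~$i$ such that $\varphi_i$ is wide and holds under~$\A$. Then $v\in\Rows(z_i)$, and $i>0$ because $\varphi_0$ never holds.
If $\A$ blocks the edge $(z_{i-1},z_i)$, then its guard~$\gamma$ is in $\A\setminus K_{-e}$, and $(\gamma,z_i)$ covers $(v,e)$ by~\eqref{eq:narrow}. If not, then $\varphi_{i-1}$ holds under~$\A$. It is therefore narrow, and $(z_{i-1},z_i)$ covers $(v,e)$. \qed
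\end{proof}

\section{Simulating Well-Founded Justification and Domination}

To apply Theorem~\ref{thm:cover}, we need large sets~$R_v$ with small common parts that a short program can describe. Random disjointness matrices provide them, as in~\cite{katz12} and~\cite[Sect.~5.6]{juse13}.

\begin{lemma}\label{lem:sets}
Let $n$ be sufficiently large and $h=\lceil6\log n\rceil$. There are sets $I_1,\dots,I_n$, $J_1,\dots,J_n\subseteq[h^2]$, each of size at most~$2h$, such that the sets $R_v=\{e\in[n]\mid I_v\cap J_e=\emptyset\}$ have size at least $n/32$, and any $h$ elements lie together in~$R_v$ for fewer than $h$ indices~$v$.
\end{lemma}
\begin{proof}
Put each element of~$[h^2]$ into each set independently with probability~$1/h$. By the Chernoff bound, a set has more than $2h$ elements with probability at most $\exp(-h/3)\leq n^{-2}$. Given $I_v$ with $|I_v|\leq2h$, each~$e$ belongs to~$R_v$ independently with probability at least $(1-1/h)^{2h}\geq1/16$. So $|R_v|<n/32$ has probability at most $\exp(-n/128)$.

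Fix $h$ of the sets~$I_v$ and $h$ of the sets~$J_e$. An element lies in both unions with probability $(1-(1-1/h)^h)^2\geq1/4$. Hence the unions are disjoint with probability at most $(3/4)^{h^2}$. There are at most $n^{2h}$ such selections, and $n^2(3/4)^h\leq n^{-0.4}$. All failure probabilities add up to~$o(1)$. \qed
\end{proof}

The program~$P_n$ has choices for $o_v$ and~$c_e$, where $v,e\in[n]$, and the following rules for $i\in[h^2]$ and $e\in[n]$.
\begin{align*}
g_i &\leftarrow \{o_v\mid i\in I_v\} & d_e &\leftarrow \{g_i\mid i\in J_e\} & t &\leftarrow c_e,\ d_e\\
&& d_0 &\leftarrow o_1,\dots,o_n & t &\leftarrow d_0
\end{align*}
We split long bodies into chains of bodies with two atoms, using new atoms that head one rule each. Then $P_n$ is tight, and its size~$N$ satisfies $n\leq N=O(n\log n)$. Let $\A_v=\{\T t\}\cup\{\F c_e\mid e\in R_v\}$.

\begin{theorem}\label{thm:exact}
On~$P_n$, both UP with WFJ and UP with WFD derive $\T o_v$ from~$\A_v$ for all $v\in[n]$. A sound encoding of size~$s$ has $\T o_v\in K(\A_v)$ for only $O((s/n)\log s\,\log^2 n)$ indices~$v$. Hence every encoding that simulates either form of inference on~$P_n$ has size
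\[
\Omega(n^2/\log^3n)=\Omega(N^2/\log^5N).
\]
\end{theorem}
\begin{proof}
Let $U_v$ be the set of atoms on paths from $o_v$ to~$t$ in the dependency graph. It contains~$d_0$, and it contains~$d_e$ exactly if $e\notin R_v$. Each atom in $U_v\setminus\{o_v,t\}$ heads one rule, whose body contains an atom of~$U_v$. Therefore,
\[
\ES(U_v)=\{\{\dn\hat o_v\}\}\cup\{\{c_e,d_e\}\mid e\in R_v\}.
\]
From~$\A_v$, UP falsifies all these bodies but the first. Then WFJ makes the first one true, and UP gives~$\T o_v$. Likewise, every non-false external support of $U_v\setminus\{o_v\}$ contains~$o_v$, so WFD gives~$\T o_v$.

Now take a sound encoding. Let $\A_0=\{\T t\}$, $E=[n]$, $\sigma_e=\F c_e$ and $\omega_v=\T o_v$. The answer set that chooses every~$o_v$ and no~$c_e$ contains~$t$, so $K(\A(E))$ is conflict-free. For $e\in R_v$, consider the answer set in which $c_e$ is the only true $c$-atom and $o_v$ is the only false $o$-atom. It contains $d_e$ and~$t$, so $\omega_v\notin K(\A(E\setminus\{e\}))$.
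Apply Theorem~\ref{thm:cover} with $\kappa=\mu=h$ to the set~$V$ of indices with $\T o_v\in K(\A_v)$. This gives $|V|\,n/32=O(h^2s\log s)$. A simulation has $|V|=n$. \qed
\end{proof}

The theorem also bounds the quality of approximation. For fixed $0<\varepsilon<1$, a sound encoding of size $N^{2-\varepsilon}$ finds at most a fraction $N^{-\varepsilon+o(1)}$ of these $n$ consequences. Theorem~\ref{thm:upper} attains such a fraction with a plain encoding.

\begin{example}
Restricting WFJ to loops does not avoid the bound. Add to~$P_n$ an atom~$z$ without rules, and the rules $o_v\leftarrow t,z$. The answer sets stay the same, and each set~$U_v$ from the proof becomes a loop with the same external supports. So simulating UP with BL also takes size $\Omega(N^2/\log^5N)$, on programs with at most two literals per body.
\end{example}

\section{Simulating Dominators}

Dominators are of little use on~$P_n$, where each of $n$~tests must succeed regardless of the others. The situation changes when only the conjunction of the tests matters. Then one flowgraph can serve them all in turn, because each success can prepare it for the next test.

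Let $D$ be an acyclic graph with edge set~$E$ and pairs of nodes $(\src_j,\dst_j)$ for $j\in[n]$. A set $C\subseteq E$ is a \emph{multicut} if $D-C$ has no path from any~$\src_j$ to the corresponding~$\dst_j$. The program~$P_D$ has a choice for each atom $\cut(e)$, the fact~$x_0$, and the following rules for $j\in[n]$ and $e=(u,u')\in E$.
\begin{align*}
x_j &\leftarrow x_{j-1},\ \dn y_j & r(\src_j) &\leftarrow x_{j-1},\ \dn x_j & d_j &\leftarrow r(\dst_j)\\
y_j &\leftarrow \dn x_j & r(u') &\leftarrow r(u),\ \dn\cut(e) & d_j &\leftarrow x_j\\
&&&& d_j &\leftarrow \dn x_{j-1}
\end{align*}
It is tight and unary, and its size is linear in~$n$ and the size of~$D$. Let $\A(C)=\{\T d_j\mid j\in[n]\}\cup\{\T\cut(e)\mid e\in C\}$.

\begin{lemma}\label{lem:multicut}
Some answer set of~$P_D$ extends~$\A(E)$. If $C$ is not a multicut, then some answer set extends $\A(C)\cup\{\F x_n\}$. If $C$ is a multicut, then dominator inference derives $\T x_n$ from~$\A(C)$.
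\end{lemma}
\begin{proof}
For every~$C$ and $j\in[n+1]$ there is an answer set that cuts exactly the edges in~$C$, and in which $x_i$ is true exactly for $i<j$. It contains all~$d_i$ with $i\neq j$. For $j\leq n$, it contains~$d_j$ if $\src_j$ reaches $\dst_j$ in $D-C$. This proves the first two claims.

Let $C$ be a multicut. UP derives~$\T x_0$. Suppose that $x_0,\dots,x_{j-1}$ have become true. Then UP falsifies $\{\dn x_{j-1}\}$, the bodies $\{x_{i-1},\dn x_i\}$ for $i<j$, and the bodies for the edges in~$C$. A path from $\top$ to~$d_j$ that avoids~$x_j$ must therefore pass through $\{x_{i-1},\dn x_i\}$ for some $i\geq j$, and then follow a path from $\src_i$ to~$\dst_j$ in $D-C$. For $i=j$ there is no such path. For $i>j$, every path to~$x_{i-1}$ contains~$x_j$. So $x_j$ dominates the true atom~$d_j$, and DOM gives~$\T x_j$. \qed
\end{proof}

For $D$ we take a graph of the kind used in~\cite{livawi18} to turn cliques into cycles. Let $c\geq2$, $k=2c$ and $q=2^{k^2}$. Identify a \emph{word} $w\in[q]^k$ with the set $\{(i,w_i)\mid i\in[k]\}$. A \emph{fragment} is a proper subset of a word.

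The graph~$D_k$ has layers $0,\dots,k$, each a copy of~$[q]^c$. For $i\in[k]$ and $a_0,\dots,a_c\in[q]$, there is an edge from $(a_0,\dots,a_{c-1})$ in layer $i-1$ to $(a_1,\dots,a_c)$ in layer~$i$. We identify it with the fragment $\{(i+j,a_j)\mid 0\leq j\leq c\}$, where positions are taken modulo~$k$. Each node in layer~$0$ is paired with its copy in layer~$k$. The paths that connect a pair correspond to the words. The path of~$w$ consists of the edges contained in~$w$, and any two elements of~$w$ lie in one of these edges.

\begin{theorem}\label{thm:dom}
Let $N$ be the size of the tight unary program~$P_{D_k}$. Every plain encoding that simulates dominator inference on it has size at least $N^2/2^{O(\log^{2/3}N)}$.
\end{theorem}
\begin{proof}
We have $N=\Theta(kq^{c+1})$. Hence $\log N=\Theta(k^3)$ and $q^k=N^2/2^{O(k^2)}$. Take a plain simulating encoding of size~$s$. It suffices to prove $s\geq q^k/2^{O(k^2)}$, and we may assume that $k$ is large and $s\leq q^k$. By Lemma~\ref{lem:multicut}, $K_*=K(\A(E))$ is conflict-free.

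\smallskip\noindent\emph{Test assignments.}
A \emph{colouring} is a map $\chi\colon[k]\times[q]\to[k-1]$. A set is \emph{rainbow} under~$\chi$ if $\chi$ is injective on it. No word is rainbow, so the edges that are not rainbow form a multicut~$C_\chi$. Let $\A_\chi=\A(C_\chi)$. For a word~$w$, let $\A_w=\A(\{e\in E\mid e\not\subseteq w\})$. By Lemma~\ref{lem:multicut},
\begin{equation}\label{eq:tests}
\T x_n\in K(\A_\chi)\text{ for all }\chi, \qquad \T x_n\notin K(\A_w)\text{ for all }w.
\end{equation}
Let $K^\tau_\chi$ be the result of $\tau$ rounds of propagation from~$\A_\chi$, where a round applies all available UP and WFN steps at once. As $|K_*|\leq s$, we have $K^s_\chi=K(\A_\chi)$.

An \emph{event} is a set of colourings. For $0\leq\tau\leq s$, each literal~$\ell$, each reason~$\delta$ for~$\ell$, and each atom~$p$, define the events
\begin{gather*}
L_\tau(\ell)=\{\chi\mid \ell\in K^\tau_\chi\},\qquad
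G_\tau(\delta)=\{\chi\mid \delta\setminus\{\overline\ell\}\subseteq K^\tau_\chi\},\\
W_\tau(p)=\{\chi\mid p\text{ is in an unfounded set w.r.t. }K^\tau_\chi\}.
\end{gather*}
They grow with~$\tau$, and they satisfy
\begin{align}
L_{\tau+1}(\ell)&\subseteq L_0(\ell)\cup\textstyle\bigcup_{\delta}G_\tau(\delta)\cup W_\tau(p),\label{eq:step}\\
W_\tau(p)&\subseteq L_\tau(\F\beta)\cup\textstyle\bigcup_{p'\in\beta^+}W_\tau(p') \quad\text{for each rule } p\leftarrow\beta.\label{eq:unf}
\end{align}
In~\eqref{eq:step}, $\delta$ ranges over the reasons for~$\ell$, and the last term is present only if $\ell=\F p$. Bracket the right-hand sides into binary unions, in the same way for all~$\tau$. This gives $O(s)$ binary unions. Each of their \emph{operands} is a growing sequence of events $Z_0\subseteq\dots\subseteq Z_s$. Call these $O(s^2)$ events \emph{listed}.

\smallskip\noindent\emph{Discarding few colourings.}
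Let $r=\lceil4k^3\exp(k)\rceil$. A \emph{sunflower} consists of $r$ distinct fragments of equal size whose pairwise intersections all equal one set, its \emph{core}. We maintain a set~$\Omega$ of colourings, initially all of them. An event~$Z$ \emph{excludes} a fragment~$S$ if $S$ is rainbow under no $\chi\in Z\cap\Omega$. While some listed event~$Z$ excludes all members of a sunflower but not its core, delete from~$\Omega$ all $\chi\in Z$ under which the core is rainbow.

Choose $\chi$ uniformly among all colourings. Given rainbow colours on a core, the members of the sunflower are rainbow independently, each with probability at least $(k-1)!/(k-1)^{k-1}\geq\exp(-k)$. A deleted colouring makes the core rainbow, but no member. So one step deletes a fraction of at most $(1-\exp(-k))^r\leq\exp(-4k^3)$ of all colourings. Each pair of an event and a core is treated at most once. Hence there are $O(s^2(q+1)^k)=O(2^{3k^3})$ steps, and the deleted fraction is below $\exp(-k)$. From now on, $\Omega$ is the final set. Every fragment is rainbow with probability at least $\exp(-k)$, and hence under some $\chi\in\Omega$.

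\smallskip\noindent\emph{Counting bad words.}
A fragment is \emph{critical} for an operand $Z_0\subseteq\dots\subseteq Z_s$ if it is inclusion-minimal among the fragments that some~$Z_\tau$ excludes. The critical fragments of an operand contain no sunflower. Otherwise, take the least~$\tau$ at which one of its members is minimal. Then $Z_\tau$ excludes all members, and hence the core, which contradicts minimality.

By the lemma of Erd\H{o}s and Rado~\cite{errad60}, any family of more than $j!(r-1)^j$ sets of size~$j$ contains a sunflower with $r$~members. So an operand has at most $(kr)^k=2^{O(k^2)}$ critical fragments. A word is \emph{bad} if it equals $S\cup S'$, where $S$ and~$S'$ are critical for the two operands of one binary union. There are at most $s\,2^{O(k^2)}$ bad words. We finish the proof by showing that all $q^k$ words are bad.

\smallskip\noindent\emph{Every word is bad.}
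Suppose that $w$ is not. Say that $w$ \emph{accepts} an event if the event excludes no fragment $S\subset w$. Supersets of accepted events are accepted. The event of all colourings is accepted, and the empty event is not.

If $w$ accepts one of our binary unions $Z_\tau\cup Z'_\tau$, then it accepts $Z_\tau$ or~$Z'_\tau$. Otherwise, take minimal fragments $S,S'\subset w$ excluded by $Z_\tau$ and~$Z'_\tau$, respectively. As $w$ is not bad, $S\cup S'$ is a fragment, and the union excludes it. Thus, if $w$ accepts the left-hand side of \eqref{eq:step} or~\eqref{eq:unf}, it accepts one of the terms on the right.

We show by induction on~$\tau$ that $\ell\in K(\A_w)$ whenever $w$ accepts~$L_\tau(\ell)$. If $w$ accepts~$L_0(\ell)$, then this event is non-empty, so $\ell$ has the form $\T d_j$ or $\T\cut(e)$. In the second case $L_0(\ell)$ excludes~$e$, so $e\not\subseteq w$. In both cases $\ell\in\A_w$.

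Let $w$ accept $L_{\tau+1}(\ell)$, and apply~\eqref{eq:step}. We have dealt with the term~$L_0(\ell)$. If $w$ accepts $G_\tau(\delta)$, then it accepts $L_\tau(\sigma)$ for all $\sigma\in\delta\setminus\{\overline\ell\}$, and $\ell\in K(\A_w)$ by induction and UP. Otherwise $\ell=\F p$, where $p$ belongs to
\[
U=\{p'\mid w\text{ accepts }W_\tau(p')\}.
\]
By~\eqref{eq:unf}, $w$ accepts $L_\tau(\F\beta)$ for every $\beta\in\ES(U)$. By induction, $U$ is unfounded w.r.t.\ $K(\A_w)$, and WFN gives~$\ell$.

By~\eqref{eq:tests}, $L_s(\T x_n)$ contains all colourings. So $w$ accepts it, and $\T x_n\in K(\A_w)$. This contradicts the second half of~\eqref{eq:tests}. \qed
\end{proof}

\section{Reachability on Acyclic Graphs}

Fix a directed graph. The \emph{reachability constraint} has atoms $\start(w)$ and $\reached(w)$ for each node, and $\edge(u,w)$ for each edge. A total assignment to them is a \emph{solution} if the reached nodes are exactly those reachable from start nodes along selected edges. The standard encoding~\cite{drwa13} has choices for the $\start$ and $\edge$ atoms, and the rules
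\begin{equation}\label{eq:reach}
\reached(w)\leftarrow\start(w), \qquad \reached(w)\leftarrow\reached(u),\ \edge(u,w).
\end{equation}
Propagation on an encoding achieves \emph{domain consistency} if two requirements are met. First, no solution leads to a conflict. Second, let $K$ be a conflict-free closure of an assignment to the constraint's atoms. Then each literal over these atoms whose complement is not in~$K$ belongs to a solution that agrees with~$K$.

Theorem~9 of~\cite{drwa13} states that UP and the loop versions of WFN, WFJ and WFD achieve domain consistency on the standard encoding. This fails when mandatory edges lead from a whole cut to one node.

\begin{example}\label{ex:counter}
Let $\rho$ be the only start node. Leave the edges $(\rho,a)$ and $(\rho,b)$ undecided, select $(a,t)$, $(b,t)$, $(a,v)$ and $(b,v)$, and let $t$ be reached. Every solution reaches $a$ or~$b$, and hence~$v$. UP leaves $a$, $b$ and~$v$ undecided, and no undecided atom is unfounded. The two derivations of $\reached(t)$, through $a$ and through~$b$, share only true atoms and bodies. All other true atoms have derivations that use true bodies only. So EX adds nothing, and even exact inference misses $\T\reached(v)$.
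\end{example}

With dominators, no encoding of nearly linear size repairs this.

\begin{theorem}\label{thm:reachlow}
Let $n$ be sufficiently large and $n\log n\leq m\leq n^2$. There is an acyclic graph with $O(n)$ nodes and $O(m)$ edges such that every encoding on which UP, WFN and DOM achieve domain consistency for reachability has size $\Omega(nm/\log^4n)$.
\end{theorem}
\begin{proof}
Take the sets from Lemma~\ref{lem:sets}, and let $d=\lceil m/n\rceil$. By averaging, some $Y\subseteq[n]$ of size~$d$ has $\sum_v|R_v\cap Y|\geq dn/32$. The nodes are $\rho$, $z$ and~$t$, the nodes $a_i$ and~$o_v$ for $i,v\in[n]$, the nodes $b_j$ for $j\in Y$, and all $g\in[h^2]$. The \emph{mandatory} edges are
\begin{gather*}
(z,t),\quad (z,o_v),\quad (b_j,t),\\
(a_i,g)\text{ for }g\in J_i,\quad (b_j,g)\text{ for }g\in J_j,\quad (g,o_v)\text{ for }g\in I_v.
\end{gather*}
The other edges are $(\rho,z)$, all $(\rho,a_i)$, and the set~$E$ of all $(a_i,b_j)$. Let $\A_0$ select the mandatory edges, make $\rho$ the only start node, and contain $\T\reached(t)$. Let $\sigma_e=\F\edge(e)$ for $e\in E$, let $\omega_v=\T\reached(o_v)$, and let
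\[
R'_v=\{(a_i,b_j)\mid i\in R_v,\ j\in R_v\cap Y\}.
\]
Selecting $(\rho,z)$ gives a solution that extends $\A(E)$, so $K(\A(E))$ is conflict-free. A solution that extends $\A(R'_v)$ reaches~$t$ through~$z$, or through an edge $(a_i,b_j)$ such that $J_i$ or~$J_j$ meets~$I_v$. In both cases it reaches~$o_v$. By domain consistency, $\omega_v\in K(\A(R'_v))$. For $e=(a_i,b_j)\in R'_v$, select only $(\rho,a_i)$, $e$ and the mandatory edges. This solution reaches~$t$ but not~$o_v$, so $\omega_v\notin K(\A(E\setminus\{e\}))$.

Any $h^2$ edges in~$E$ have $h$ distinct tails or $h$ distinct heads. So they lie together in fewer than $h$ of the sets~$R'_v$. Each non-empty~$R'_v$ has at least $n/32\geq h^2$ elements. Theorem~\ref{thm:cover}, applied to these sets with $\kappa=h$ and $\mu=h^2$, gives $dn^2/1024=O(h^3s\log s)$. \qed
\end{proof}

Exact WFD avoids this cost, once the program records that a reached node needs all its selected successors.

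\begin{theorem}\label{thm:reachup}
Given an acyclic graph with $n$~nodes and $m$~edges. There is an encoding of size $O(n+m)$ on which UP, WFN and WFD achieve domain consistency for reachability. There is one of size $O(n(n+m))$ on which UP, WFN and DOM do.
\end{theorem}
\begin{proof}
Add to the standard encoding the nogoods $\{\T\reached(w),\F\inn(w)\}$ and the rules
\begin{gather*}
\ok(u)\leftarrow\{\reached(u)\}\cup\{\pass(u,w)\mid (u,w)\text{ is an edge}\},\\
\pass(u,w)\leftarrow\ok(w),\qquad \pass(u,w)\leftarrow\dn\edge(u,w),\\
\inn(w)\leftarrow\start(w),\ \ok(w),\qquad \inn(w)\leftarrow\inn(u),\ \edge(u,w),\ \ok(w).
\end{gather*}
Each solution extends to one answer set. In it, $\ok$ coincides with $\reached$, by induction in reverse topological order. Hence so does~$\inn$. No nogood is violated, so no solution leads to a conflict.

Let $K$ be a conflict-free closure under UP, WFN and WFD. Treat $\start(w)$ as the atom of an edge from a new root~$\rho$ to~$w$. An edge is \emph{forced} if its atom is true in~$K$, and \emph{allowed} if its atom is not false. Let $M$ consist of~$\rho$ and the nodes whose $\reached$ atom is true. Let $W$ consist of~$\rho$ and the nodes whose $\reached$ atom is not false. By UP, no forced edge leaves $M$ or~$W$, and no allowed edge leads from~$M$ to a node outside~$W$.

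Take a set $Z_0\subseteq W$ that contains~$\rho$ and that no forced edge leaves. Optionally, take an edge~$f$ that is not forced. Let $Z$ be the set of nodes reachable from~$\rho$ within~$Z_0$ by allowed edges other than~$f$. No forced edge leaves~$Z$. Select all allowed edges other than~$f$ that do not leave~$Z$. This solution reaches exactly~$Z$, and it agrees with~$K$ if $M\subseteq Z$. We use this construction in three ways.

(a) Take $Z_0=W$ and no~$f$. Then $\{\reached(w)\mid w\notin Z\}$ is unfounded, so $Z=W$. This solution reaches every node in~$W$ and selects every allowed edge that does not leave~$W$.

(b) Take $Z_0=W$ and any edge~$f$ that is not forced. Every non-false external support of $\{\reached(w)\mid w\notin Z\}$ contains the atom of~$f$. This atom is not true, so $M\subseteq Z$ by WFD. This solution omits~$f$.

(c) Let $v\notin M$. Let $X$ be the set of nodes that reach~$v$ by forced edges, including~$v$. Then $X\cap M=\emptyset$. Take $Z_0=W\setminus X$ and no~$f$, and consider
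\begin{align*}
U={}&\{\ok(u)\mid u\in X\}\cup\{\inn(w)\mid w\notin Z\}\\
&\cup\{\pass(u,w)\mid (u,w)\text{ is forced},\ w\in X\}.
\end{align*}
For $u\in X\setminus\{v\}$, the body of $\ok(u)$ contains a $\pass$ atom of~$U$. Each such atom has one false body and one body that contains an $\ok$ atom of~$U$. Now consider a body of $\inn(w)$ with $w\notin Z$. If $w\in X$, it contains $\ok(w)\in U$. If $w\notin W$, it is false by UP. Otherwise $w\in Z_0$, so its edge is not allowed or starts outside~$Z$.
Hence only the body of $\ok(v)$ can be a non-false external support of~$U$. It contains $\reached(v)$, which is not true. By WFD, $U$ contains no true atom. UP makes $\inn(w)$ true for all $w\in M\setminus\{\rho\}$, so $M\subseteq Z$. This solution does not reach~$v$, and it selects all allowed edges out of~$v$.

An allowed edge that leaves~$W$ starts outside~$M$, so (c) selects it. Thus every literal whose complement is not in~$K$ belongs to one of these solutions.

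For the second encoding, apply Theorem~\ref{thm:upper} with $Y$ the set of $\reached$ atoms. This provides the instances of WFD used in~(c). For~(b), add a flowgraph. Take the given graph with source $\top=\rho$, and subdivide every edge. Label a node~$w$ by $\T\reached(w)$, and the node on an edge by~$\T\beta$, where $\beta$ is the body of that edge in~\eqref{eq:reach}. Under the answer set of a solution, all remaining nodes are true and reachable, so DOM adds nothing. If $M\not\subseteq Z$ in~(b), then the node on~$f$ dominates a true node. DOM and UP would then force~$f$, a contradiction. \qed
\end{proof}

\section{Related Work}

Gebser and Schaub~\cite{gebsch06} introduced WFJ and BL as tableau rules. Chen, Ji and Lin~\cite{chjili13} compute loops with at most one external support. The closest work is that of Drescher and Walsh~\cite{drwa13}, to whom WFD and the support flowgraph are due. Dominators had been used to propagate reachability by Quesada et al.~\cite{quvadeco06}. We know of no earlier lower bound on the size of encodings under dominator inference.

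Bessiere et al.~\cite{bekanawa09} relate propagation on CNF encodings to monotone circuits. Their translation loses a polynomial factor. It therefore does not turn nearly quadratic circuit bounds, such as that of Choudhury et al.~\cite{chlisrsr26} for the negation of orthogonal vectors, into nearly quadratic bounds on encodings. It also does not treat WFN or dominators.

Theorem~\ref{thm:cover} extends the counting argument for Boolean sums of Nechiporuk~\cite{nechiporuk69}, Mehlhorn~\cite{mehlhorn79} and Pippenger~\cite{pippenger80}. Jukna and Sergeev~\cite{juse13}, following Katz~\cite{katz12}, showed that a matrix with a small OR-circuit can have a complement that needs nearly quadratic size. Lemma~\ref{lem:sets} is a version of that construction. The new step is the treatment of dominators through Lemma~\ref{lem:network}. Its sets $\In_\A(w)$ resemble semidominators~\cite{lentar79}, but refer to one fixed tree that serves all subsets of~$K_*$.

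The proof of Theorem~\ref{thm:dom} uses the colourings and sunflowers of the clique bounds of Razborov~\cite{razborov85} and Alon and Boppana~\cite{albop87}. We cast them in the fusion form~\cite{karchmer93,razborov89}, and charge each nogood and rule once for all rounds of propagation.

Conditional bounds on running time are known for related tasks. J\"arvisalo and Korhonen~\cite{jarkor14} treat failed literals. Georgiadis et al.~\cite{gehaitkrpa17} treat the maintenance of dominators under edge deletions, assuming the online matrix-vector conjecture. The idea of reusing one graph for successive tests by deleting edges comes from reductions of this kind. In~$P_D$, propagation itself triggers the deletions.

\section{Conclusions}

Measured by worst-case encoding size, dominator inference is separated by a nearly quadratic gap from WFN below it, and by another from exact inference above it. Both exponents are optimal, since a single quadratic construction spans both gaps. In particular, no flowgraph and no re-encoding of size $O(N^{2-\varepsilon})$ makes the approximation of Drescher and Walsh exact on all programs, or even on all tight programs with two literals per body. For reachability on acyclic graphs, exact WFD can save a factor of almost~$n$.

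Our flowgraphs are fixed in advance and lose nodes as literals are assigned. The lower bounds do not cover propagators that rebuild their graph by other computations during search. We also leave open whether exact inference achieves domain consistency on an encoding of nearly linear size when the graph has cycles.

\end{document}
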